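# Moving Gaussian Classes Apart Can Worsen the Optimum Class-Selective Rejection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimum class-selective rejection rule minimises the error rate for a given average number of selected classes. We ask whether this tradeoff improves when the classes are moved apart. The classes are Gaussian with a common covariance and fixed priors, and no Mahalanobis distance between two centers is allowed to decrease. Such a motion never harms top-n ranking, but it can harm the optimum rule, already with three equiprobable classes in the plane. First, we characterise the nonnegative continuous weightings of the threshold whose averaged cost never increases. Then, we show that the optimum error rate rises by at most 1/4. This constant is sharp: with many equiprobable classes in high dimension, the error rate can rise from nearly 0 to nearly 1/4. Finally, for N ≥ 3 classes, the loss accumulated over logarithmic thresholds is at most (N−2)/(N−1) times the accumulated gain, and at most the same multiple of the increase in mutual information. Over arbitrary priors, both constants are sharp for every N.

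**CR Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models; I.5.2 [Pattern Recognition]: Design Methodology.

**Key Words:** selective rejection, top-n ranking, class separation, Gaussian comparison, mutual information.

**Contents**

1. Introduction
2. A Comparison Principle
3. A Necessary and Sufficient Condition
4. Upper-bounds
5. Examples
6. Implications
7. Conclusion

## 1 Introduction

Consider a problem with $N\ge3$ classes. Class $i$ has prior probability $\pi_i>0$ and density $\phi(x-\mu_i)$, where $\phi$ is the standard Gaussian density on $\mathbb R^d$. Any common nonsingular covariance reduces to this case by a change of coordinates. The density of the pattern and the posterior probabilities are given by

$$u_i(x)=\pi_i\phi(x-\mu_i),\qquad p(x)=\sum_i u_i(x),\qquad P_i(x)=\frac{u_i(x)}{p(x)}. \tag{1}$$

Let $Q_1\ge\dots\ge Q_N$ be the posteriors in decreasing order, and let $F_k=Q_1+\dots+Q_k$.

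Ha [1] extended Chow's reject option [2] to rules that output a nonempty subset of the classes. We allow such rules to be randomised. A rule has an error rate $e$, the probability that the subset misses the true class, and an average number of classes $\bar n$. For $n\ge1$, let $e_{\rm opt}(n)$ be the least error rate subject to $\bar n\le n$.

Ha showed that the optimum rule selects the best class together with all classes whose posterior exceeds a threshold $t\in[0,\frac12]$. If ties at $t$ are randomised, this gives every value of $\bar n$ in $[1,N]$. The rule attains the minimum cost

$$C(t)=\min\,(e+t\bar n)=\int\Big[t+\sum_{k\ge2}\min(Q_k,t)\Big]p(x)\,dx. \tag{2}$$

We write $\bar n(t)$ for its average number of classes. Closely related rules are studied in [3, 4], and Lorieul, Joly and Shasha [5] analyse when they beat top-n ranking.

The examples in [1] fix the centers and compare three rules. Here we move the centers. We call $\tilde\mu_1,\dots,\tilde\mu_N$ an *expansion* of $\mu_1,\dots,\mu_N$ if

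$$|\tilde\mu_i-\tilde\mu_j|\ge|\mu_i-\mu_j|\quad\text{for all } i,j. \tag{3}$$

The priors stay the same, and a tilde marks the quantities of the expanded problem. An expansion makes no pair of classes harder to distinguish. *Does it follow that $\tilde e_{\rm opt}(n)\le e_{\rm opt}(n)$?* By Eq. (2),

$$\tilde e_{\rm opt}(n)-e_{\rm opt}(n)\ge\tilde C(t)-C(t)\quad\text{at } n=\bar n(t), \tag{4}$$

so one threshold at which the cost rises gives a negative answer.

Earlier results suggest a positive answer. If the expansion is a rescaling, the original pattern can be simulated from the new one, and every decision problem becomes easier [6]. For a general expansion, the Gaussian comparison method of Slepian and Kahane [7, 8] shows that the Bayes and top-n errors do not increase. Monotonicity under (3) is also the subject of the Kneser–Poulsen conjecture on unions of balls, which was proved in the plane in [9].

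The closest work is that of Aishwarya and Li [10]. They proved that the mutual information $I$ between class and pattern satisfies $\tilde I\ge I$, even for general mixing distributions. In [11] they treat other integral functionals of the density $p$. These results do not cover Eq. (2), and we know of no earlier treatment of the question above.

In this report we show that the answer is negative, and we find the sharp size of the failure in two senses. At a given average number of classes, the error rate rises by at most $\frac14$. Accumulated over all thresholds, the loss is at most $\frac{N-2}{N-1}(\tilde I-I)$. For finitely many classes, the second bound strengthens the inequality of [10] by a remainder term with the best constant.

Section 2 prepares the tools. Section 3 determines which weighted averages of the cost are monotone. The upper-bounds are derived in Section 4. Section 5 contains the counterexamples, proves that $\frac14$ is sharp, and treats Chow's rule and the constant risk rule. Sections 6 and 7 discuss the results. All logarithms are natural.

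## 2 A Comparison Principle

For $u\in(0,\infty)^N$ put $U=\sum_iu_i$. Call a function $G$ on $(0,\infty)^N$ *admissible* if it is continuous and positively homogeneous of degree one, with $|G|/U$ bounded. Define

$$J_G=\int G(u_1(x),\dots,u_N(x))\,dx .$$

Dividing the arguments by $\phi(x)$ gives

$$J_G=\mathbb E\,G(v),\qquad v_i=\pi_i\exp\big(\langle Z,\mu_i\rangle-\tfrac12|\mu_i|^2\big), \tag{5}$$

where $Z$ is a standard Gaussian vector. The function $G$ is *supermodular* if, for all $i\ne j$, its increments in $u_i$ are nondecreasing in $u_j$.

**Lemma 1** *If $G$ is admissible and supermodular, then $\tilde J_G\le J_G$ for every expansion.*

**Remarks:** This is a homogeneous form of the classical comparison [7, 8], and we claim no novelty for it. The passage from covariances to distances follows the interpolation proof of the Sudakov–Fernique inequality [12].

**Proof:**

Put $h(y)=G(\exp y_1,\dots,\exp y_N)$. Then $h$ is supermodular and satisfies $h(y+b\mathbf 1)=\exp(b)\,h(y)$. Convolution with a smooth, compactly supported probability density preserves both properties. It also bounds each derivative of $h$ by a multiple of $\sum_i\exp y_i$. By dominated convergence, it suffices to treat such a smoothed $h$.

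Let $\Gamma$ and $\tilde\Gamma$ be the Gram matrices of the two sets of centers. Let $Y_s$ be a Gaussian vector with covariance $\Gamma_s=(1-s)\Gamma+s\tilde\Gamma$ and means $\log\pi_i-\frac12(\Gamma_s)_{ii}$. By Eq. (5), $\mathbb E\,h(Y_s)$ equals $J_G$ at $s=0$ and $\tilde J_G$ at $s=1$. Gaussian integration by parts gives

$$\frac{d}{ds}\mathbb E\,h(Y_s)=\frac12\sum_{i,j}(\tilde\Gamma-\Gamma)_{ij}\,\mathbb E\,a_{ij}(Y_s),\qquad a_{ij}=\partial_i\partial_jh-\mathbf 1[i=j]\,\partial_ih .$$

Since $\sum_j\partial_jh=h$, the symmetric matrix $(a_{ij})$ has zero row sums. The derivative therefore equals

$$-\frac12\sum_{i<j}\big(|\tilde\mu_i-\tilde\mu_j|^2-|\mu_i-\mu_j|^2\big)\,\mathbb E\,\partial_i\partial_jh(Y_s),$$

which is nonpositive. ∎

For real $n\ge1$, top-n ranking selects the $\lfloor n\rfloor$ or $\lceil n\rceil$ best classes, at random and with mean $n$. Its error rate $e_{\rm top}(n)$ is $J_G$ for

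$$G(u)=\int_0^\infty\big(\#\{i:u_i>y\}-n\big)_+\,dy .$$

The integrand is a convex function of a count, so it is supermodular. Lemma 1 yields

$$\tilde e_{\rm top}(n)\le e_{\rm top}(n). \tag{6}$$

For a converse we use the following expansion of the real line. Put classes $i$ and $j$ at the point $s>0$ and all other classes at $0$. Then move class $j$ to $-s$. Only the distance between $i$ and $j$ changes. We call this the *$(i,j)$ flip*.

**Lemma 2** *Let $G$ be admissible and twice continuously differentiable near $\pi=(\pi_1,\dots,\pi_N)$. For the $(i,j)$ flip, as $s\to0$,*

$$\tilde J_G-J_G=-2s^2\pi_i\pi_j\,\partial_i\partial_jG(\pi)+o(s^2). \tag{7}$$

**Proof:**

In Eq. (5) we have $\mathbb Ev=\pi$ and $\mathbb E|v-\pi|^4=O(s^4)$. Also,

$$\operatorname{Cov}(v_k,v_l)=\pi_k\pi_l\big(\exp(\mu_k\mu_l)-1\big).$$

For every $\eta>0$, the second-order Taylor remainder of $G$ at $\pi$ is bounded everywhere by $\eta|v-\pi|^2+B_\eta|v-\pi|^4$, for some constant $B_\eta$. Its expectation is therefore $o(s^2)$. The flip changes only the covariance of $v_i$ and $v_j$, and it changes it by $-2s^2\pi_i\pi_j+o(s^2)$. ∎

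## 3 A Necessary and Sufficient Condition

We now average the cost over the threshold, and allow it to be offset by mutual information.

**Theorem 1** *Fix $N\ge3$, a constant $c\ge0$, and a continuous function $g:[0,\frac12]\to[0,\infty)$. Put*

$$W=\int_0^{1/2}C(t)\,g(t)\,\frac{dt}{t}-cI. \tag{8}$$

*Then $\tilde W\le W$ holds for all priors and all expansions if and only if*

$$\sum_{k\ge2}q_k\,g(q_k)\le c+g(q_j) \tag{9}$$

*for every probability vector $q_1\ge\dots\ge q_N>0$ and every $j\ge2$. If (9) fails, there is a counterexample on the real line.*

**Remarks:** The integral converges because $0\le C(t)\le Nt$. A constant weight satisfies (9), whereas a weight concentrated near a single threshold in $(0,\frac12)$, with $c=0$, does not. Since $N\ge3$, all the numbers $q_2,\dots,q_N$ are smaller than $\frac12$.

**Proof:**

Let $f(q)=\int_0^{1/2}\min(q,t)\,g(t)\,dt/t$. For $0<q<\frac12$,

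$$f'(q)=\int_q^{1/2}\frac{g(t)}t\,dt\ge0,\qquad f''(q)=-\frac{g(q)}q,\qquad f(q)-qf'(q)=\int_0^qg(t)\,dt=:\varphi(q).$$

Regard $P_k=u_k/U$ and $Q_k$ as functions of $u$. By Eq. (2), $W$ equals $J_G$ up to a constant that does not depend on the centers, where

$$G(u)=U\sum_{k\ge2}f(Q_k)+cU\sum_kP_k\log\frac1{P_k}.$$

This function is admissible and locally Lipschitz.

On the region where $u_m$ is a largest coordinate, the first sum is $\sum_{k\ne m}f(P_k)$. Differentiating this expression gives, for $i\ne j$,

$$\partial_iG=\sum_{k\ne m}\varphi(P_k)+\mathbf 1[i\ne m]\,f'(P_i)+c\log\frac1{P_i}, \tag{10}$$

$$U\,\partial_j\partial_iG=c+\mathbf 1[i\ne m]\,g(P_i)+\mathbf 1[j\ne m]\,g(P_j)-\sum_{k\ne m}P_k\,g(P_k). \tag{11}$$

*Sufficiency.* At least one of $i,j$ differs from $m$, and $g\ge0$. Hence (9) makes the right side of Eq. (11) nonnegative. It remains to consider changes of the best class $m$.

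Fix all coordinates except $u_j$, with $u_i$ different from the other fixed coordinates, and let $u_j$ increase. Eq. (10) holds whenever $u_j\ne u_i$. Its first sum equals $\sum_{k\ge2}\varphi(Q_k)$, which is continuous. Its indicator changes at most once, from $0$ to $1$, when class $j$ overtakes class $i$ as the best class. The resulting jump is $f'(P_i)\ge0$. Away from finitely many points, the derivative in $u_j$ is given by Eq. (11).

Thus $\partial_iG$ is nondecreasing in $u_j$. Integrating in $u_i$ shows that $G$ is supermodular, and Lemma 1 gives $\tilde W\le W$.

*Necessity.* Suppose that (9) fails for some $q$ and $j$. By continuity we may assume $q_1>q_2$. Take $\pi=q$. Then $G$ is twice continuously differentiable near $\pi$, and Eq. (11) gives $\partial_1\partial_jG(\pi)<0$. By Lemma 2, the $(1,j)$ flip increases $W$ when $s$ is small. ∎

## 4 Upper-bounds

We bound the loss first at a single point of the $e$–$\bar n$ curve, and then along the whole curve.

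### 4.1 An upper-bound on the error rate

We allow the expanded problem $\lambda\ge1$ times as many classes on average. For $0\le\delta\le1$, define

$$\Psi_\lambda(\delta)=\delta+\max_{0\le\epsilon\le1-\delta}\epsilon(1-\lambda\epsilon)=
\begin{cases}\delta+\dfrac1{4\lambda},&\delta\le1-\dfrac1{2\lambda},\\[2mm] 1-\lambda(1-\delta)^2,&\text{otherwise.}\end{cases} \tag{12}$$

**Theorem 2** *For every expansion, every $n\ge1$ and every $\lambda\ge1$,*

$$\tilde e_{\rm opt}(\lambda n)\le\Psi_\lambda\big(e_{\rm opt}(n)\big)\le e_{\rm opt}(n)+\frac1{4\lambda}. \tag{13}$$

**Remarks:** The proof passes through top-n ranking, and so it appears wasteful. Theorem 4 will show that the bound cannot be improved.

**Proof:**

By (6), $\tilde e_{\rm opt}(\lambda n)\le\tilde e_{\rm top}(\lambda n)\le e_{\rm top}(\lambda n)$. It suffices to bound the last quantity.

Let $S$ be the subset selected by an optimum rule for the original problem. Put $M=|S|$, $r=\sum_{i\in S}P_i$ and $\delta=e_{\rm opt}(n)$. Then $\mathbb EM\le n$ and $\mathbb Er=1-\delta$.

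Extend $F_k$ to real $k\ge0$ by linear interpolation, with $F_0=0$ and $F_k=1$ for $k\ge N$. This function is concave and nondecreasing, and $F_M\ge r$. Hence $F_{\lambda n}\ge r\min(1,\lambda n/M)$.

Let $A$ be the event $M>\lambda n$, and let $\epsilon=\mathbb E[r\mathbf 1_A]\le1-\delta$. Then

$$e_{\rm top}(\lambda n)\le\delta+\epsilon-\lambda n\,\mathbb E[r\mathbf 1_A/M].$$

By the Cauchy–Schwarz inequality,

$$\epsilon^2\le\mathbb E[rM\mathbf 1_A]\;\mathbb E[r\mathbf 1_A/M]\le n\,\mathbb E[r\mathbf 1_A/M].$$

Therefore $e_{\rm top}(\lambda n)\le\delta+\epsilon-\lambda\epsilon^2\le\Psi_\lambda(\delta)$. ∎

### 4.2 Upper-bounds on the accumulated loss

Define the accumulated loss and the accumulated gain by

$$D_+=\int_0^{1/2}\big(\tilde C(t)-C(t)\big)_+\frac{dt}t,\qquad D_-=\int_0^{1/2}\big(C(t)-\tilde C(t)\big)_+\frac{dt}t. \tag{14}$$

**Theorem 3** *Let $N\ge3$ and $\rho=(N-2)/(N-1)$. Every expansion satisfies*

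$$D_+\le\rho\,D_-\qquad\text{and}\qquad D_+\le\rho\,(\tilde I-I). \tag{15}$$

*For each $N$, neither constant can be lowered when the priors are arbitrary, even for $d=1$.*

**Proof:**

Let $(\alpha,c)$ be either $(\rho,0)$ or $(0,\rho)$. Let $g$ be continuous with values in $[\alpha,1]$. We verify (9).

Fix $j\ge2$. The $N-1$ numbers $q_k$ with $k\ne j$ sum to $1-q_j$, and $q_1$ is the largest of them. Consequently

$$\sum_{k\ne1,j}q_k\,g(q_k)\le\rho(1-q_j)\le c+\alpha(1-q_j)\le c+(1-q_j)\,g(q_j),$$

which is (9). Theorem 1 now gives

$$\int_0^{1/2}(\tilde C-C)\,g\,\frac{dt}t\le c(\tilde I-I). \tag{16}$$

Take $g=\alpha+(1-\alpha)\min\big(1,\,l(\tilde C-C)_+\big)$ and let $l\to\infty$. Since $|\tilde C(t)-C(t)|\le Nt$, dominated convergence yields

$$D_+\le\alpha D_-+c(\tilde I-I). \tag{17}$$

The two choices of $(\alpha,c)$ give (15).

Conversely, suppose that (17) holds for all expansions on the line, with some $\alpha,c\ge0$ such that $\alpha+c<\rho$. Then (16) holds on the line for every continuous $g$ with values in $[\alpha,1]$. By Theorem 1, every such $g$ satisfies (9).

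Take $q_N=b$ and $q_1=\dots=q_{N-1}=(1-b)/(N-1)$, with $b>0$ small. Choose $g$ with $g(b)=\alpha$ and $g(q_2)=1$. For $j=N$, Inequality (9) reads

$$\rho(1-b)+b\alpha\le c+\alpha .$$

This is false for small $b$. ∎

**Corollary 1** *For every expansion and every $n\ge1$,*

$$\tilde e_{\rm opt}(n)\le e_{\rm opt}(n)+\sqrt{\rho\,(\tilde I-I)}. \tag{18}$$

**Proof:**

By Eq. (2), $C$ is Lipschitz with derivative $\bar n(t)$ almost everywhere. Ha's bound $\bar n(t)<1/t$ [1, Section 4.2] shows that the derivative of $C$ with respect to $\log t$ lies in $[0,1]$. The same holds for $\tilde C$. Thus $\tilde C-C$ is 1-Lipschitz as a function of $\log t$.

At $t=\frac12$ this difference is nonpositive, by (6) and the identity $C(\frac12)=\frac12+e_{\rm top}(1)$. If the difference takes a value $b>0$, its graph therefore lies above a triangle of height $b$ and base $2b$ within the domain. Hence $\tilde C(t)-C(t)\le\sqrt{D_+}$ for all $t$.

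For $n\le N$, choose $t$ so that the optimum rule of the expanded problem, with ties randomised, has average size $n$. Then $\tilde e_{\rm opt}(n)=\tilde C(t)-tn$, while $e_{\rm opt}(n)\ge C(t)-tn$. Now apply (15). For $n>N$ both error rates vanish. ∎

## 5 Examples

Section 5.1 shows that three classes suffice for a loss. Section 5.2 constructs the extremal problems for Theorem 2. Section 5.3 turns to the other rules considered in [1].

### 5.1 Three-Class Problems

Take centers $\mu_k=s\nu_k$ with $s\to0$, and put $\bar\nu=\sum_k\pi_k\nu_k$. Assume that $\max_ku_k\ge tU$ for all $u$ near $\pi$. The integrand of Eq. (2) is then a Lipschitz admissible function that equals $\sum_k\min(u_k,tU)$ near $\pi$.

In Eq. (5) we have $v_k=\pi_k(1+s\langle Z,\nu_k\rangle)+O(s^2)$ in $L^1$. By dominated convergence, the first-order term of $C(t)$ is the expectation of a directional derivative at $\pi$. A class with $\pi_k\ne t$ contributes a linear function of $Z$, of mean zero. A class with $\pi_k=t$ contributes $t\min(\langle Z,\nu_k\rangle,\langle Z,\bar\nu\rangle)$. With $\kappa=\mathbb E\max(Z_1,0)>0$, we obtain

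$$C(t)=\sum_k\min(\pi_k,t)-\kappa\,t\,s\sum_{k:\,\pi_k=t}|\nu_k-\bar\nu|+o(s). \tag{19}$$

*Case a: equal priors in the plane.* Let $\pi_k=t=\frac13$ and $\nu_3=0$. Move $\nu_1,\nu_2$ from $(\pm\frac{\sqrt3}2,\frac12)$ to $(\pm1,0)$. This opens a hinge from $120^\circ$ to $180^\circ$, and is an expansion. The last sum in Eq. (19) falls from $(1+2\sqrt7)/3>2$ to $2$. Hence $\tilde C(\frac13)>C(\frac13)$ for small $s$, and by (4) the optimum error rate rises.

*Case b: any threshold, on the line.* Given $0<t<\frac12$, choose priors with $\pi_1>\pi_2=t>\pi_3$, and apply the $(1,3)$ flip. The distance $|\nu_2-\bar\nu|$ falls from $\pi_1+\pi_3$ to $\pi_1-\pi_3$. Therefore

$$\tilde C(t)-C(t)=2\kappa t\pi_3s+o(s).$$

So a loss can occur at every threshold strictly between the two extremes. Lemma 2, applied to the entropy term of Section 3, gives $\tilde I-I=2\pi_1\pi_3s^2+o(s^2)$. The square root in (18) thus cannot be replaced by a higher power.

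### 5.2 An Umbrella

**Theorem 4** *Let $\lambda\ge1$, $0\le\delta<1$ and $\eta>0$. For suitable $N$ and $d$, there are a Gaussian problem, an expansion of it, and a number $n\ge1$ such that*

$$e_{\rm opt}(n)\le\delta+\eta,\qquad\tilde e_{\rm opt}(\lambda n)\ge\Psi_\lambda(\delta)-\eta. \tag{20}$$

*The expansion is a continuous motion during which no distance decreases. For $\delta=0$, the classes can be taken equiprobable.*

**Remarks:** The function $\Psi_\lambda$ is continuous and strictly increasing. Theorem 2 therefore forces $e_{\rm opt}(n)\to\delta$ as $\eta\to0$, so $\Psi_\lambda$ is the best continuous bound. The case $\delta=0$ also excludes every bound of the form $\tilde e_{\rm opt}(\lambda n)\le B\,e_{\rm opt}(n)$ with constant $\lambda$ and $B$. The mixture estimate (22) below is the standard second-moment calculation of detection theory [13].

**Proof:**

Choose $\epsilon\in(0,1-\delta)$ with $\epsilon/(1-\delta)$ rational, such that $\delta+\epsilon(1-\lambda\epsilon)\ge\Psi_\lambda(\delta)-\eta/2$. Put $\beta=1-\delta-\epsilon$, and take positive integers $m,K$ with $K/m=\beta/\epsilon$. Let $w_0,\dots,w_K$ be the coordinate vectors of $\mathbb R^{K+1}$, and let $a>0$. Define $K$ *tips* by

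$$\sqrt2\,a\,(w_0\cos\theta+w_k\sin\theta),\qquad k=1,\dots,K. \tag{21}$$

The classes are as follows.

- There are $m$ *hub* classes at the origin, each of prior $\epsilon/m$.
- There is one *rib* class at each tip, of prior $\beta/K=\epsilon/m$.
- If $\delta>0$, there are $L$ *extra* classes at each tip, each of prior $\delta/(KL)$.

The original problem has $\theta=\pi/4$, and the expanded problem has $\theta=\pi/2$. As the umbrella opens, the distance from the origin to a tip stays fixed. The distance between two tips is $2a\sin\theta$, which increases.

*The original problem.* The tips are $a(w_0+w_k)$. Let $\gamma=\Pr(Z_1>a/2)$, and consider the following rule. If $x_0\le a/2$, select all hub classes. Otherwise select each rib class $k$ with $x_k>a/2$, or an arbitrary class if there is none.

This rule misses a hub class with probability at most $\gamma$, and a rib class with probability at most $2\gamma$. Its error rate is at most $\delta+2\gamma$. The event $x_0\le a/2$ has probability at most $\epsilon+\gamma$. The expected number of $k\ge1$ with $x_k>a/2$ is at most $1+K\gamma$. Hence

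$$e_{\rm opt}(n)\le\delta+2\gamma\qquad\text{for}\qquad n=m(\epsilon+\gamma)+K\gamma+2 .$$

*The expanded problem.* Now $\tilde p=\epsilon\phi+(1-\epsilon)\psi$, where $\psi(x)=\frac1K\sum_k\phi(x-\sqrt2\,a\,w_k)$. Since the tips are orthogonal,

$$\int\frac{(\psi-\phi)^2}{\phi}=\frac{\exp(2a^2)-1}{K}. \tag{22}$$

By the Cauchy–Schwarz inequality, the total variation distance between $\tilde p$ and $\phi$ is at most $\tau=\exp(a^2)/(2\sqrt K)$.

Take any rule with $\bar n\le\lambda n$. Let $z(x)\in[0,1]$ be the expected fraction of the hub classes that it selects at $x$. Then $m\int z\tilde p\le\lambda n$. The probability that the true class is a hub class and is selected equals

$$\epsilon\int z\phi\le\epsilon\Big(\frac{\lambda n}m+\tau\Big).$$

Each extra class shares its center and prior with $L-1$ others, so its posterior is at most $1/L$. The probability that the true class is extra and is selected is therefore at most $\lambda n/L$. Consequently

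$$\tilde e_{\rm opt}(\lambda n)\ge\epsilon\Big(1-\frac{\lambda n}{m}-\tau\Big)+\delta-\frac{\lambda n}L, \tag{23}$$

where the last two terms are absent if $\delta=0$.

We have $n/m=\epsilon+\gamma+\gamma\beta/\epsilon+2/m$. Choose first $a$ large, then $K$ and $m$ large with their ratio fixed, and then $L$ large. This makes $\gamma$ arbitrarily small, and brings the right side of (23) arbitrarily close to $\delta+\epsilon(1-\lambda\epsilon)$. ∎

For an explicit case, take $\lambda=1$, $\delta=0$, $K=m\ge2$ and $a^2=\frac49\log m$. Then $\gamma$ and $\tau$ are at most $\frac12m^{-1/18}$. With these $2m$ equiprobable classes,

$$e_{\rm opt}(n)\le m^{-1/18},\qquad\tilde e_{\rm opt}(n)\ge\tfrac14-2m^{-1/18}.$$

### 5.3 Comparison with Other Rules

*Chow's rule.* Consider rules that either output one class or reject, and that reject with probability at most $r\in(0,1)$. Let $R(r)$ be their least probability of outputting a wrong class [2]. The Bayes error satisfies $e_{\rm top}(1)\le R(r)+r$. In the expanded problem, we may reject at random with probability $r$ and otherwise use the Bayes rule. By (6),

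$$\tilde R(r)\le(1-r)\big(R(r)+r\big)\le R(r)+r(1-r). \tag{24}$$

The term $r(1-r)$ is sharp over arbitrary priors, $N$ and $d$. To see this, use the tips (21) with $a$ so large that $\delta=r-\gamma>0$. Take one hub class of prior $1-\delta$, no rib classes, and extra classes of total prior $\delta$.

In the original problem, output the hub class if $x_0\le a/2$, and reject otherwise. This shows that $R(r)\le\gamma$. In the expanded problem, a rule that accepts with probability $\sigma\ge1-r$ is correct with probability at most $(1-\delta)(\sigma+\tau)+1/L$. Hence

$$\tilde R(r)\ge\delta(1-r)-\tau-1/L,$$

and the right side can be brought arbitrarily close to $r(1-r)$. The worst loss for Chow's rule is thus $\frac14$ as well.

*The constant risk rule.* This rule selects the $k$ best classes, where $k$ is the least index with $F_k>1-t_1$, for a parameter $t_1\in(0,1)$. Fix $0<\eta<\frac12$. At the origin of the line, put a group of $m$ classes sharing prior $1-\eta$ equally, and a group of $L>4m/\eta^2$ classes sharing prior $\eta$ equally. For $t_1$ slightly above $\eta$, the rule has $\bar n=m$ and $e=\eta$.

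Now move the second group far away. With probability at least $\eta/2$, the first group then has total posterior at most $\eta/2$. There are two cases.

- If $t_1\le1-\eta$, the rule selects at least $\eta L/2$ classes on that event. Hence $\bar n\ge\eta^2L/4>m$.
- If $t_1>1-\eta$, the selected classes have total posterior at most $\eta+1/m$, because no posterior exceeds $1/m$. Hence $e\ge1-\eta-1/m$.

So every setting with $\bar n\le m$ now has an error rate of at least $1-\eta-1/m$.

Taking suprema over all priors, $N$ and $d$, the three rules compared in [1] behave as follows.

| Rule | Worst rise in error rate under an expansion, with the same bound on $\bar n$ |
|---|---|
| Top-n ranking | $0$ |
| Optimum rule | $1/4$ |
| Constant risk | $1$ |

## 6 Implications

On the theoretical side, the umbrella explains the failure. The optimum rule beats top-n ranking by recognising which patterns are ambiguous and spending its long lists on them. Before the umbrella opens, the coordinate $x_0$ reveals whether a pattern comes from the crowded hub. Afterwards, every rib class is as far from the hub as before, but the mixture of the rib classes imitates the hub. The rule can no longer tell where a long list is needed.

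On the practical side, features are often chosen to increase pairwise class separations. Within the Gaussian model, increasing all of them cannot harm top-n ranking. It gives no such guarantee for a system that preselects a variable number of candidates, or for one with a reject option. For the optimum class-selective rule, Theorem 3 and Corollary 1 limit the damage. A loss at some thresholds is outweighed by gains at others, and it is small whenever the mutual information changes little.

The sharpness statements have limits. The constant $\frac14$ is approached as $N$ and $d$ grow, and we have not determined the worst loss when either is fixed. The sharpness of Theorem 3 uses unequal priors. Non-Gaussian classes, including the uniform circular ones of [1], are not covered.

## 7 Conclusion

For Gaussian classes with a common covariance, moving the centers apart can raise the optimum error rate at a given average number of classes. We characterised the continuous nonnegative threshold weightings for which the cost remains monotone. We then obtained the best continuous bound on the new error rate in terms of the old one, which allows a rise of at most $\frac14$. The loss accumulated over logarithmic thresholds is at most $(N-2)/(N-1)$ times either the accumulated gain or the increase in mutual information, and both constants are best possible over arbitrary priors.
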